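# Unlearning Equilibria with Irrelevant Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actor-critic learners in a repeated game condition on a finite state space and select equilibria that are stable under a state-dependent best response dynamic. One equilibrium can be written on many state spaces. We ask which equilibria are stable on all of them. For general smooth games with public monitoring, we give a necessary and sufficient condition for some payoff-irrelevant memory to destabilize a given equilibrium. We then prove an impossibility result for Green–Porter oligopoly with constant marginal cost. Above a discount factor that depends only on the market, every state space has a refinement on which all of its stable interior equilibria, collusive or competitive, become unstable. This holds for every smooth, full-support monitoring technology that responds to total output, however weakly. In an explicit duopoly, a 36-state counter leaves no stable equilibrium at all.

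**JEL classification.** C62, C73, D43, D83.

**Keywords.** Reinforcement Learning, Repeated Games, Collusion, Finite Automata, Equilibrium Selection.

## 1. Introduction

Firms increasingly leave pricing and output decisions to reinforcement learning (RL) algorithms, and simulations suggest that these can collude under imperfect monitoring (Calvano et al. 2021). Possnig (n.d.) proposes a way to predict which equilibria they learn. Fix the finite state space on which policies are defined. Actor-critic learning then tracks a best response dynamic on stationary policies, and stability under that dynamic selects among equilibria.

The state space in this theory is a design choice, and an equilibrium does not determine it. A trigger strategy needs two states. It can equally be run by algorithms that also store last month's prices, or a running count, and ignore them. Play and incentives are unchanged. Learning does change, because a policy that is not yet in equilibrium can respond to the extra information.

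This paper asks which equilibria are stable on *every* state space that refines their own. These are the predictions that survive when we do not know what else the algorithms remember.

(1) We characterize the equilibria that some irrelevant memory destabilizes. The condition uses only finitely many matrix functions, computed on the original state space (Proposition 2).

(2) We show that the kind of memory matters. Windows of past signals, however long, add only the eigenvalues of finitely many one-shot games (Proposition 1). In contrast, a counter destabilizes any nondegenerate static Nash equilibrium when agents are patient (Proposition 3).

(3) Our main result is that, in Cournot oligopoly with patient firms, no regular interior equilibrium is stable on all refinements (Proposition 4). The patience threshold is uniform over all equilibria and over state spaces of every size.

### Relation to the Literature

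The dynamic, the stability notions and the focus on interior equilibria come from Possnig (n.d.). The closest results are in Possnig (2023, 2026). These papers give conditions on the state variable and the market under which the static Nash equilibrium is learned. Possnig (2023) shows that it can be learned when the state is the last price, while other state variables can exclude it and admit collusion. The observation that the state variable affects stability is therefore his. We quantify over all finite state spaces, treat history-dependent equilibria of any complexity, and need no lower bound on the precision of monitoring. To our knowledge, both the characterization and the impossibility result are new.

For finite action sets, Ashkenazi-Golan et al. (2024) prove that strict finite-state perfect public equilibria are locally learnable, and deduce a folk theorem. Strictness survives any refinement of the state space, so their conclusion does too. We obtain the opposite conclusion for interior equilibria with continuous actions. Wang and Wu (2026) study how recall length affects selection under a different, hypothesis-testing dynamic.

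In macroeconomics, stability against overparameterized beliefs is called strong E-stability (Evans 1989), and learnability is known to depend on how a solution is represented (Evans and Honkapohja 2001). Our question is a repeated-game analogue, in which the added variables are driven by signals that the players influence.

Our criterion uses the 1-radius of a family of matrices (Jia 1995; Protasov 1997), applied to a linearization of the recursion of Abreu, Pearce, and Stacchetti (1990). The proof borrows two ideas. One is to detect the growth of matrix products by traces (Chen and Zhou 2000). The other is to build a destabilizing perturbation by aligning phases, as in robust control (Doyle 1982).

Section 2 sets up the model and Section 3 gives the general results. Section 4 treats Cournot oligopoly, Section 5 discusses selection, and Section 6 concludes. Full proofs are in Appendix A and examples in Appendix B.

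## 2. The Game and Its State Spaces

### 2.1. Preliminaries

There are $N\ge2$ agents with actions $a_i\in[0,K]$, expected stage payoffs $u_i(a)$ and discount factor $\delta\in(0,1)$. Each period ends with a public signal $y$ from a finite set $Y$, $|Y|\ge2$, drawn with probability $p(y|a)>0$. The functions $u_i$ and $p$ are $C^3$.

**Definition 1.** *A* state space *is a finite set $S$ with an update rule $(s,y)\mapsto sy\in S$ under which every state can be reached from every other. A* refinement *of $S$ is a state space $\hat S$ with a map $\pi:\hat S\to S$ such that $\pi(\hat sy)=\pi(\hat s)y$. The* lift *of a policy profile $x:S\to[0,K]^N$ is $x\circ\pi$.*

We write $sw$ for the state reached from $s$ after a word $w$ of signals. The map $\pi$ is necessarily onto. A profile and its lift prescribe the same actions after every history.

Let $\mathrm{BR}_S(x)$ stack the agents' optimal stationary policies against $x$. The state-dependent best response dynamic is
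$$\dot x\in F_S(x)=\mathrm{BR}_S(x)-x. \tag{1}$$
An *equilibrium* is a rest point of (1). Given an equilibrium $x$, let $V_i(s)$ be agent $i$'s unnormalized discounted value, and put
$$Q_i(s,a)=u_i(a)+\delta\sum_y p(y|a)V_i(sy).$$

**Definition 2.** *An equilibrium is* regular *if, for all $i$ and $s$, the action $x_i(s)$ is interior, is the unique maximizer of $Q_i(s,\cdot,x_{-i}(s))$, and has $h_i(s):=-\partial_{ii}Q_i(s,x(s))>0$.*

Lifts of regular equilibria are regular equilibria, since the lifted values solve the Bellman equations on $\hat S$.

### 2.2. Linearization

Write $p_{s,y}=p(y|x(s))$. With all derivatives taken at $x(s)$, define the $N\times N$ matrices
$$(J_s)_{ij}=\frac{\partial_{ij}Q_i}{h_i(s)},\qquad (E_s)_{ij}=\partial_jQ_i,\qquad \Gamma_{s,y}=\operatorname{diag}\Big(\frac{\partial_ip(y|\cdot)}{h_i(s)}\Big).$$
Here $J_s$ is the Jacobian of the best response dynamic in the one-shot game with payoffs $Q_i(s,\cdot)$. The matrix $E_s$ records externalities, and $\Gamma_{s,y}$ records how actions respond to continuation values.

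**Lemma 1.** *Near a regular equilibrium $x$, the map $F_S$ is single valued and $C^2$. For $\xi:S\to\mathbb C^N$,*
$$(DF_S(x)\xi)(s)=J_s\xi(s)+\delta\sum_y\Gamma_{s,y}v(sy),\quad\text{where}\quad v(s)=E_s\xi(s)+\delta\sum_yp_{s,y}v(sy). \tag{2}$$

**Definition 3.** *A regular equilibrium is*

- stable *if all eigenvalues of $DF_S(x)$ have negative real part;*
- unstable *if some eigenvalue has positive real part;*
- robust *if its lift to every refinement is stable;*
- fragile *if its lift to some refinement is unstable.*

By (2), eigenvectors lift to eigenvectors. Refining therefore never removes an eigenvalue, and never stabilizes an equilibrium.

**Remark 1.** Consider $x_{n+1}=x_n+n^{-\alpha}(F_S(x_n)+M_{n+1})$ with $\alpha\in(1/2,1]$. Suppose the $M_n$ are bounded martingale differences whose positive part in every unit direction has conditional mean bounded away from zero. Then convergence to a given unstable equilibrium has probability zero (Pemantle 1990). Possnig (n.d.) studies estimated critics. Our results concern (1) and do not depend on either theorem.

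## 3. Stability across State Spaces

Fix a regular equilibrium $x$ on $S$. Let $\Sigma=\bigcup_s\operatorname{spec}J_s$ and $\mathbb H=\{z:\operatorname{Re}z>0\}$.

The most familiar refinement appends the last $n$ signals. It is $S_n=S\times Y^n$, with
$$(s,y_1\cdots y_n)y=(sy_1,\,y_2\cdots y_ny),\qquad \pi(s,w)=sw.$$

**Proposition 1.** *The spectrum at the lift of $x$ to $S_n$ is contained in $\operatorname{spec}DF_S(x)\cup\Sigma$, with equality when $n\ge|S|$.*

**Proof Sketch of Proposition 1.** The oldest stored signal is about to be forgotten. A perturbation that depends on it therefore acts, modulo perturbations with shorter memory, as it would in a one-shot game.

Memory that is never forgotten behaves differently. For $z\notin\Sigma$, define
$$T_{s,y}(z)=\delta\big[p_{s,y}I+E_s(zI-J_s)^{-1}\Gamma_{s,y}\big]. \tag{3}$$
Let $\mathbf T_y(z)$ act on functions $v:S\to\mathbb C^N$, with the supremum norm, by $(\mathbf T_yv)(s)=T_{s,y}v(sy)$. For $w=y_1\cdots y_n$, put $\mathbf T_w=\mathbf T_{y_1}\cdots\mathbf T_{y_n}$. The *1-radius* is
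$$\rho(z)=\lim_{n\to\infty}\Big(\sum_{w\in Y^n}\|\mathbf T_w(z)\|\Big)^{1/n}.$$
The limit exists by submultiplicativity.

**Proposition 2.**

(i) *$x$ is fragile if and only if $\Sigma$ meets $\mathbb H$ or $\rho(z)>1$ for some $z\in\mathbb H\setminus\Sigma$.*

(ii) *If $\Sigma$ does not meet $\overline{\mathbb H}$ and $\rho<1$ on $\overline{\mathbb H}$, then $x$ is robust.*

**Proof Sketch of Proposition 2.** An eigenvector on any refinement yields a bounded perturbation of values that reproduces itself through (3). This requires $\rho\ge1$. Conversely, suppose $\rho>1$. On $S$, the contributions of different histories may cancel. A counter lets the perturbation carry a different phase after each history, and we choose the phases so that the contributions add up.

A *counter* is a state space $\mathbb Z_M$ in which signal $y$ adds an integer $k_y$ modulo $M$. A regular static Nash equilibrium is a regular equilibrium on the one-point state space. Its matrices $J,E,\Gamma_y$ do not depend on $\delta$.

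**Proposition 3.** *Suppose that, at a regular static Nash equilibrium, $E\Gamma_y$ is not nilpotent for some $y$. Then for every $\delta$ close enough to one, its lift to some counter is unstable.*

With two agents, the hypothesis says that each agent's action has a first-order effect on the other's payoff and on the probability of $y$.

**Proof Sketch of Proposition 3.** The matrices $T_y(z)$ sum to $\delta I$. A small rotation of the phase of one of them increases the spectral radius by a factor independent of $\delta$.

## 4. The Cournot Application

Proposition 3 holds the equilibrium fixed as $\delta\to1$. Collusive equilibria change with $\delta$. They can use arbitrarily many states and continuation values of order $1/(1-\delta)$, so one might expect some of them to be robust. In the market of Green and Porter (1984), none is.

**Assumption 1 (Cournot market).** *Let $X=\sum_ia_i$. Payoffs are $u_i(a)=a_im(X)$, where $m$ is expected price less a common constant marginal cost. The signal distribution depends only on $X$. Moreover $m(0)>0$, and for every $X\in[0,NK]$,*
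$$b(X):=-m'(X)>0,\qquad p'(\cdot|X)\ne0.$$

If the signal is the price, the last condition follows from $b>0$. Call a profile *symmetric* if all firms produce the same quantity in each state.

**Proposition 4.** *Suppose Assumption 1 holds.*

(i) *An asymmetric regular equilibrium lies on a segment of equilibria, and is not stable.*

(ii) *There is $\bar\delta<1$, depending only on $(N,K,m,p)$, with the following property. For every $\delta>\bar\delta$ and every state space $S$, there is a single refinement on which the lifts of all symmetric regular equilibria on $S$ are unstable.*

*In particular, for $\delta>\bar\delta$ no regular equilibrium on any state space is robust.*

Part (ii) rests on one inequality. Put $r=1-\delta$ and $\bar u=Km(0)$. Consider a symmetric regular equilibrium with quantity $q(s)$ and value $V(s)$. Since a firm can produce nothing, $0\le V\le\bar u/r$. Evaluating $m,b,p$ and their derivatives at $Nq(s)$, the Bellman equation and first-order condition are
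$$V(s)=qm+\delta\sum_yp_yV(sy),\qquad 0=m-qb+\delta\sum_yp'_yV(sy). \tag{4}$$
The relative curvature $\theta_s=h_i(s)/b$ is
$$\theta_s=\frac1b\Big(2b-qm''-\delta\sum_yp''_yV(sy)\Big). \tag{5}$$
For $j\ne i$ we have $\partial_jQ_i=\partial_iQ_i-m$ and $\partial_{ij}Q_i=\partial_{ii}Q_i+b$. Writing $U=\mathbf 1\mathbf 1^\top-I$, this gives
$$J_s=-I+(\theta_s^{-1}-1)U,\qquad E_s=-mU,\qquad \Gamma_{s,y}=\frac{p'_y}{b\theta_s}I. \tag{6}$$
The vector $(1,-1,0,\dots,0)$ shifts market share and leaves total output unchanged. It is an eigenvector of every $T_{s,y}(z)$, with eigenvalue
$$\phi_{s,y}(z)=\delta\Big(p_y+\frac{m\,p'_y}{b(1+\theta_sz)}\Big). \tag{7}$$

**Lemma 2.** *There is $\bar\delta<1$ such that for each $\delta>\bar\delta$ there are $\omega>0$ and a function $f:[0,\bar u/r]\to(0,\infty)$ with the following property. Let $S$ be any state space, and let $(q,V)\in[0,K]^S\times[0,\bar u/r]^S$ satisfy (4) and $\theta_s\ge1/2$ at all states. Then*
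$$\sum_y|\phi_{s,y}(\mathrm i\omega)|\,f(V(sy))>f(V(s))\qquad\text{for every }s. \tag{8}$$

**Proof Sketch of Proposition 4.** Given total output, the equilibrium conditions are affine in each firm's own quantities and values. This gives (i).

For (ii), inequality (8) forces $\rho>1$, so Proposition 2 applies. The inequality has two sources of gain. Where the margin $m$ is nonzero, the numbers $\phi_{s,y}/\delta$ are not all real and sum to one, so their moduli sum to more than one. Where the margin is near zero, firms are not playing static best responses. Continuation values must then vary with the signal, and a convex $f$ gains from that variation. We construct one $f$ for which these gains outweigh the losses at every state of every equilibrium.

## 5. Equilibrium Selection

Iterating Proposition 4, and recalling that eigenvalues persist under refinement, gives the following.

**Corollary 1.** *Suppose Assumption 1 holds and $\delta>\bar\delta$. Every state space begins a sequence $S^1,S^2,\dots$ of successive refinements such that each stable regular equilibrium on $S^j$ is unstable on all $S^k$ with $k>j$.*

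### 5.1. Discussion

For patient firms, the stability of an interior equilibrium always depends on a restriction on what the algorithms can remember. Lengthening the window of past prices need not reveal this dependence. Appendix B.2 gives a collusive trigger equilibrium that is stable with every window length and is nevertheless fragile.

The result also covers the state-by-state gradient dynamic $\dot x_i(s)=\partial_iQ_i(s,x(s))/\max b$, with $Q_i$ computed from the current profile. Its linearization is (2), with $\max b$ replacing $h_i(s)$ in the denominators. Thus (7) holds with $\theta_s=(\max b)/b$. The proof of Lemma 2 uses (5) only through the bounds (12), which remain valid.

There are limits to the claim.

- Corner equilibria are outside its scope.
- We do not show that the segments in Proposition 4(i) repel.
- The destabilizing memory is constructed for the purpose and may be large. The general proof also gives a $\bar\delta$ very close to one, although the examples need only $\delta>\sqrt{7/8}$ and $\delta>6/7$.
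- A refinement may carry new stable equilibria, which a further refinement then destabilizes. Appendix B.1 shows that it may also carry none.

## 6. Conclusion

Whether irrelevant memory can destabilize an equilibrium is decided by its one-shot games and a 1-radius. In Cournot markets with patient firms, every stable interior equilibrium can be destabilized in this way. Comparative statics of learnable collusion are therefore conditional on the algorithms' memory as well as on the market. It remains open whether robust collusion among patient firms is possible when signals identify individual firms' actions.

## References

Abreu, Dilip, David Pearce, and Ennio Stacchetti (1990). "Toward a theory of discounted repeated games with imperfect monitoring". In: *Econometrica* 58.5, pp. 1041–1063.

Ashkenazi-Golan, Galit, Domenico Mergoni Cecchelli, Edward Plumb, and Clemens Possnig (2024). "The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem". arXiv:2411.12725, revised version.

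Calvano, Emilio, Giacomo Calzolari, Vincenzo Denicolò, and Sergio Pastorello (2021). "Algorithmic collusion with imperfect monitoring". In: *International Journal of Industrial Organization* 79, 102712.

Chen, Quande and Xinlong Zhou (2000). "Characterization of joint spectral radius via trace". In: *Linear Algebra and its Applications* 315, pp. 175–188.

Doyle, John (1982). "Analysis of feedback systems with structured uncertainties". In: *IEE Proceedings D* 129.6, pp. 242–250.

Evans, George W. (1989). "The fragility of sunspots and bubbles". In: *Journal of Monetary Economics* 23.2, pp. 297–317.

Evans, George W. and Seppo Honkapohja (2001). "Expectational stability of resonant frequency sunspot equilibria". CESifo Working Paper 497.

Green, Edward J. and Robert H. Porter (1984). "Noncooperative collusion under imperfect price information". In: *Econometrica* 52.1, pp. 87–100.

Jia, Rong-Qing (1995). "Subdivision schemes in $L_p$ spaces". In: *Advances in Computational Mathematics* 3, pp. 309–341.

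Pemantle, Robin (1990). "Nonconvergence to unstable points in urn models and stochastic approximations". In: *Annals of Probability* 18.2, pp. 698–712.

Possnig, Clemens (n.d.). "Deep learning to collude". Working paper, University of British Columbia.

Possnig, Clemens (2023). "Reinforcement learning and collusion". Working paper, University of Waterloo.

Possnig, Clemens (2026). "Monitoring, market primitives, and the stability of algorithmic collusion". Working Paper 26005, University of Waterloo.

Protasov, Vladimir Yu. (1997). "The generalized joint spectral radius. A geometric approach". In: *Izvestiya: Mathematics* 61.5, pp. 995–1030.

Wang, Hanzhang and Manxi Wu (2026). "How learning selects equilibria and when it leads to collusion". arXiv:2610.36306.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Regard $V_i$ and $x_{-i}$ as parameters of agent $i$'s one-shot problem at $s$. For nearby parameters, regularity and compactness imply that the maximizer is the unique critical point near $x_i(s)$. By the implicit function theorem it is $C^2$ in the parameters.

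By the envelope theorem, the derivative of the Bellman operator in $V_i$ is $\delta$ times a stochastic matrix. Its fixed point is therefore $C^2$ in $x_{-i}$. The derivative $v_i$ of the fixed point in direction $\xi$ solves the second equation in (2), since $\partial_iQ_i=0$.

Differentiating the first-order condition gives
$$h_i(s)\,da_i=\sum_{j\ne i}\partial_{ij}Q_i\,\xi_j(s)+\delta\sum_y\partial_ip(y|x(s))\,v_i(sy).$$
Divide by $h_i(s)$ and subtract $\xi_i(s)$ to obtain the first equation. ∎

### A.2. Proof of Proposition 1

The set $S_n$ is a state space: if $swu=s'$, the word $uw'$ leads from $(s,w)$ to $(s',w')$.

For $0\le j\le n$, let $\mathcal F_j$ consist of the functions $S_n\to\mathbb C^N$ that depend on $(s,y_1\cdots y_n)$ only through $(sy_1\cdots y_{n-j},\,y_{n-j+1}\cdots y_n)$. These spaces increase with $j$. The space $\mathcal F_0$ consists of lifts, and on it the Jacobian acts as $DF_S(x)$.

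Pointwise multiplication by $J_{\pi(\hat s)}$, denoted $J$, preserves each $\mathcal F_j$. If $v\in\mathcal F_j$ with $j\ge1$, then $\hat s\mapsto v(\hat sy)$ lies in $\mathcal F_{j-1}$. By (2), $DF_{S_n}-J$ therefore maps $\mathcal F_j$ into $\mathcal F_{j-1}$. Hence $DF_{S_n}$ and $J$ have the same characteristic polynomial on $\mathcal F_n/\mathcal F_0$, namely
$$\prod_s\det(zI-J_s)^{|\pi^{-1}(s)|-1}.$$

Finally, $|\pi^{-1}(s)|$ counts the labelled paths of length $n$ ending at $s$. Some state has two incoming edges, and $s$ can be reached from it in at most $|S|-1$ steps. Every path extends backwards. Thus $|\pi^{-1}(s)|\ge2$ when $n\ge|S|$. ∎

### A.3. Proof of Proposition 2

A number $z\notin\Sigma$ is an eigenvalue on a refinement $\hat S$ if and only if
$$v(\hat s)=\sum_yT_{\pi(\hat s),y}(z)\,v(\hat sy)\qquad(\hat s\in\hat S) \tag{9}$$
has a nonzero solution. To see this, write the eigenvalue equation as
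$$\xi(\hat s)=\delta(zI-J_{\pi(\hat s)})^{-1}\sum_y\Gamma_{\pi(\hat s),y}v(\hat sy)$$
and substitute into the second equation of (2). Here $v=0$ implies $\xi=0$, and $\xi=0$ implies $v=0$ because $\delta<1$.

We also note that
$$\max_s\sum_y\|T_{s,y}(z)\|\to\delta\qquad\text{as }|z|\to\infty. \tag{10}$$
The left side is an upper bound for $\rho(z)$.

**Necessity in (i), and part (ii).** Iterating (9) gives $\sum_{w\in Y^n}\|\mathbf T_w(z)\|\ge1$ for all $n$. Thus every eigenvalue outside $\Sigma$ has $\rho(z)\ge1$. This proves (ii).

Suppose $x$ is fragile and $\Sigma\cap\mathbb H=\emptyset$. Then $\rho(z_0)\ge1$ for some $z_0\in\mathbb H$. The function $n^{-1}\log\sum_{w\in Y^n}\|\mathbf T_w(z)\|$ is subharmonic on $\mathbb H$, being a multiple of the log-norm of a holomorphic vector-valued function. Along $n=2^k$ these functions decrease to $\log\rho$, which is therefore subharmonic. If $\rho\le1$ on $\mathbb H$, the maximum principle gives $\rho\equiv1$, contradicting (10).

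**Sufficiency in (i).** If $\Sigma$ meets $\mathbb H$, apply Proposition 1. Otherwise we use the following construction.

**Lemma 3.** *Suppose $\Sigma\cap\mathbb H=\emptyset$. Let $\mathbf M(z)=\sum_{w\in Y^n}\zeta_w\mathbf T_w(z)$, where $|\zeta_w|=1$. If $\mathbf M(z_0)$ has spectral radius above one for some $z_0\in\mathbb H$, then $x$ is fragile. If $n=|S|=1$, the refinement can be taken to be a counter.*

*Proof.* By (10), the spectral radius of $\mathbf M(z)$ is below one for large $z$. It therefore equals one at some $z_1\in\mathbb H$. After multiplying all $\zeta_w$ by a common phase, $\det(I-\mathbf M(z_1))=0$.

This determinant is holomorphic on $\mathbb H$ and not identically zero. By Rouché's theorem it retains a zero in $\mathbb H$ under small changes of the phases. We may thus assume that $\zeta_w=e^{2\pi\mathrm ik_w/M}$ for integers $k_w,M$, and that $\mathbf M(z)v_0=v_0\ne0$ for some $z\in\mathbb H$.

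Consider triples $(s,w,j)$ with $s\in S$, $w$ a word of length less than $n$, and $j\in\mathbb Z_M$. Project $(s,w,j)$ to $sw\in S$, and set
$$(s,w,j)y=\begin{cases}(s,wy,j)&\text{if }|wy|<n,\\(swy,\emptyset,j+k_{wy})&\text{if }|wy|=n.\end{cases}$$
Define
$$v(s,w,j)=e^{2\pi\mathrm ij/M}\sum_{w'\in Y^{n-|w|}}\zeta_{ww'}\,(\mathbf T_{w'}(z)v_0)(sw).$$
Then $v(s,\emptyset,j)=e^{2\pi\mathrm ij/M}v_0(s)$. Splitting off the first letter of $w'$ shows that $v$ solves (9).

Choose $s_0$ with $v_0(s_0)\ne0$, and let $\hat S$ be the set of triples reachable from $(s_0,\emptyset,0)$. Any word extends to a word $u$ with $s_0u=s_0$, and reading $u$ a total of $nM$ times leads from $(s_0,\emptyset,0)$ back to itself. So $\hat S$ is a state space, and $z$ is an eigenvalue on it. When $n=|S|=1$, it is a subgroup of $\mathbb Z_M$, hence a counter. □

It remains to find such phases when $\rho(z_0)>1$. Put the matrices $\mathbf T_y(z_0)$ in simultaneous block triangular form with irreducible diagonal blocks. The 1-radius is the largest 1-radius of a diagonal block. For two blocks, this holds because the corner of a product of length $n$ is a sum of $n$ terms, each containing exactly one corner factor. The general case follows by induction.

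Choose a diagonal block $(G_y)$, of size $d$, with 1-radius above one. By Burnside's theorem, the products $G_u$, including the identity, span all $d\times d$ matrices. Hence there are a finite set of words $\mathcal U$ and a constant $C$ such that
$$\|Z\|\le C\sum_{u\in\mathcal U}|\operatorname{tr}(ZG_u)|\qquad\text{for all matrices }Z.$$
Sum this over $Z=G_w$, $w\in Y^k$, and let $k\to\infty$. It follows that $\sum_{w\in Y^n}|\operatorname{tr}G_w|>d$ for some $n\ge1$. Choose $\zeta_w$ with $\zeta_w\operatorname{tr}G_w\ge0$. Then $\sum_w\zeta_wG_w$ has trace above $d$, and so has spectral radius above one. It is a diagonal block of $\mathbf M(z_0)$, and Lemma 3 applies. ∎

### A.4. Proof of Proposition 3

Since $\sum_y\Gamma_y=0$, we have $DF_S(x)=J$ and $\sum_yT_y(z)=\delta I$. If $\Sigma$ meets $\mathbb H$, the trivial counter suffices.

Otherwise, let $\mu\ne0$ be an eigenvalue of $E\Gamma_y$. As $|z|\to\infty$, the matrix $E(zI-J)^{-1}\Gamma_y$ has an eigenvalue $\kappa=(\mu+o(1))/z$. Fix $z_0\in\mathbb H$ for which $\kappa$ is not real. Give $y$ the phase $e^{\mathrm i\varepsilon}$ and every other signal the phase $1$. Then $\mathbf M(z_0)$ has an eigenvalue of modulus
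$$\delta\,\big|1+(e^{\mathrm i\varepsilon}-1)(p_y+\kappa)\big|=\delta\big(1-\varepsilon\operatorname{Im}\kappa+O(\varepsilon^2)\big).$$
For small $\varepsilon$ of the appropriate sign, the factor multiplying $\delta$ exceeds one. It does not depend on $\delta$. Apply Lemma 3. ∎

### A.5. Proof of Lemma 2

Take $\delta\ge1/2$. Throughout, $c$, $C$ and their subscripted versions are positive constants depending only on $(N,K,m,p)$. Unsubscripted constants may change from line to line.

**Step 1: Bounds from the equilibrium conditions.** Fix a state, and write
$$V=V(s),\quad V_y=V(sy),\quad \theta=\theta_s,\quad \sigma=\max_y|V_y-V|,\quad \ell_y=\frac{p'_y}{b\,p_y}.$$
Let $\underline p>0$ be the minimum of $p(y|X)$ over all $y$ and $X$. By compactness, $|\ell_y|\le C$ and $\sum_yp_y\ell_y^2\ge c$.

Since $\sum_yp'_y=0$, the first-order condition gives $|m-qb|\le C\sigma$. Also $m(0)\le|m|+Cq$. Hence
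$$|m|+\sigma\ge c. \tag{11}$$
Since $\sum_yp''_y=0$, equation (5) and the hypothesis give
$$1/2\le\theta\le C(1+\sigma). \tag{12}$$
The Bellman equation gives $|\sum_yp_y(V_y-V)|=|rV-qm|/\delta\le C$. Therefore
$$\max_y(V_y-V)\ge\underline p\,\sigma-C. \tag{13}$$

**Step 2: The test function.** We will choose $L\ge1$ large, then $A\ge2$ large, then $\beta\in(0,1]$ small, and finally $r$ small. Put
$$B=\beta/\sqrt r,\qquad \omega^2=L/B,\qquad \gamma=\underline p/32.$$
We take $r$ small enough that $B\ge L$, so that $\omega\le1$.

Fix an integer $\nu$ with $(1+\gamma)^\nu\ge4$, and let
$$\psi(\lambda)=A^{1+(A^2\lambda)^\nu}\qquad(\lambda\ge0).$$
This function is increasing, is at least $A$, and satisfies
$$\lambda\psi(\lambda)>1\quad\Longrightarrow\quad\psi((1+\gamma)\lambda)\ge A\,\psi(\lambda)^2. \tag{14}$$
Indeed, the premise forces $k:=(A^2\lambda)^\nu>1$, and then $1+4k\ge3+2k$.

Define $f$ on $[0,\bar u/r]$ by $f(0)=2B$, $f'(0)=0$ and
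$$f''(u)=\frac{e^{-u/(3B)}}{3B}+\frac{\psi(u/B^2)}{B(B+u)}. \tag{15}$$
The first term alone would give the function $u-B+3Be^{-u/(3B)}$. So $f(u)\ge\max\{2B,u-B\}$.

The second term adds at most $B^{-1}\psi(\bar u/\beta^2)\log(1+\bar uB/\beta^2)$ to $f'$. This tends to zero as $r\to0$. For small $r$ we thus have
$$f(u)\ge(B+u)/2,\qquad 0\le f'(u)\le2. \tag{16}$$

Write
$$W=B+V,\qquad\lambda=V/B^2,\qquad D=Vf'(V)-f(V)=-2B+\int_0^Vuf''(u)\,du.$$
The first term of (15) contributes at most $3B$ to this integral. If $V\ge9B$, it contributes at least $3B(1-4e^{-3})>2B$. The second term contributes between $0$ and $B\lambda\psi(\lambda)$. Hence
$$-2B\cdot\mathbf 1\{V\le9B\}\le D\le B+B\lambda\psi(\lambda). \tag{17}$$

**Step 3: An identity.** Put
$$t=\frac1{1+\omega^2\theta^2},\qquad R_y=1+tm\ell_y,\qquad n_y=\sqrt{R_y^2+\omega^2\theta^2(R_y-1)^2}.$$
By (7), $|\phi_{s,y}(\mathrm i\omega)|=\delta p_yn_y$. We have $0<n_y\le C$ and
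$$n_y-R_y\ \ge\ \frac{\omega^2\theta^2(R_y-1)^2}{2n_y}=\frac{t(1-t)m^2\ell_y^2}{2n_y}. \tag{18}$$
The two equations in (4) combine to give
$$\delta\sum_yp_yR_yV_y=V-g,\qquad\text{where }g=(1-t)qm+tm^2/b.$$

Let $\tau_y=V_yf'(V)-D$ be the value at $V_y$ of the tangent to $f$ at $V$. Since $\sum_yp_yR_y=1$,
$$\delta\sum_yp_yR_y\tau_y=f(V)+rD-gf'(V).$$
The difference between the two sides of (8) is therefore
$$\Xi=rD-gf'(V)+\delta\sum_yp_yG_y, \tag{19}$$
where
$$G_y=n_yf(V_y)-R_y\tau_y=n_y\big(f(V_y)-\tau_y\big)+(n_y-R_y)\tau_y. \tag{20}$$
Convexity gives $f(V_y)\ge\tau_y$. By (16), (17) and $rB=\beta^2/B\le1$,
$$rD-gf'(V)\ge-C_0. \tag{21}$$
We must show that $\Xi>0$.

**Step 4: Small jumps, $\sigma\le W/8$.** By (16), $\tau_y\ge W/2-2\sigma\ge W/4$. Both terms on the right of (20) are then nonnegative. Setting $H=t(1-t)m^2W$, (18) gives
$$\delta\sum_yp_y(n_y-R_y)\tau_y\ge cH. \tag{22}$$

Choose $c_1\in(0,1]$ so small that $t|m|<c_1$ implies both $R_y\ge1/2$ for all $y$ and $\sigma\ge c_1$. The second implication can be arranged for the following reason. If $\sigma<c_1$, then (12) gives $t\ge c$, so $|m|+\sigma\le Cc_1$. This contradicts (11) when $c_1$ is small.

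*Case 1: $t|m|\ge c_1$.* Here $H=\omega^2\theta^2(tm)^2W\ge Lc_1^2/4$. By (19), (21) and (22), $\Xi\ge cL-C_0$. This is positive for large $L$.

*Case 2: $t|m|<c_1$.* Choose $y$ with $|V_y-V|=\sigma$. Between $V$ and $V_y$, (15) gives
$$f''\ge\frac{A}{2BW}+\frac cB\,\mathbf 1\{V\le9B\}.$$
Since $n_y\ge1/2$ and $\sigma\ge c_1$, Taylor's theorem and (22) yield
$$\delta\sum_yp_yG_y\ge c_2\Big(H+\frac{A\sigma^2}{BW}+\frac{\mathbf 1\{V\le9B\}}B\Big). \tag{23}$$
We now bound the losses. By (12), $1-t\ge\omega^2/5$ and $\theta\le C\sigma$. Therefore
$$tm^2=\frac{H}{(1-t)W}\le\frac{5H}L,\qquad (1-t)|m|=\sqrt{H\cdot\frac{\omega^2\theta^2}{W}}\le\frac HL+\frac{CL^2\sigma^2}{BW}.$$
Together with (16) and (17), these give
$$rD-gf'(V)\ge-\frac{C_1H}L-\frac{C_1L^2\sigma^2}{BW}-\frac{2\beta^2}B\,\mathbf 1\{V\le9B\}.$$
Comparing with (23), we get $\Xi>0$ provided $L\ge C_1/c_2$, $A>C_1L^2/c_2$ and $2\beta^2\le c_2$.

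**Step 5: Large jumps, $\sigma>W/8$.** Write $\psi_+=\psi((1+\gamma)\lambda)$.

We first bound every $G_y$ from below. If $R_y\ge0$, then $G_y\ge R_y(f(V_y)-\tau_y)\ge0$. If $R_y<0$, we use $f\ge2B$, $\tau_y\ge-D$ and (17) to get
$$G_y\ge|R_y|\big(f(V_y)+\tau_y\big)\ge|R_y|\,B\big(1-\lambda\psi(\lambda)\big).$$
This is negative only when the premise of (14) holds. Since $B\lambda\le W/B$, in all cases
$$G_y\ge-C\,\frac WB\sqrt{\psi_+/A}. \tag{24}$$

Next we find one signal with a large gain. For large $B$, (13) provides $y^*$ with $V_{y^*}\ge V+2\gamma W$. On $[V+\gamma W,V+2\gamma W]$ we have $f''\ge\psi_+/(2BW)$. Consequently
$$f(V_{y^*})-\tau_{y^*}\ge\frac{\gamma^2W\psi_+}{4B},\qquad \tau_{y^*}\ge f(V)\ge\frac W2.$$
By (20),
$$G_{y^*}\ge c\,\frac WB\Big[n_{y^*}\psi_++B(n_{y^*}-R_{y^*})\Big].$$
If $R_{y^*}\ge1/2$, the bracket is at least $\psi_+/2$. If $R_{y^*}<1/2$, then (18) and $\theta\ge1/2$ show that it is at least
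$$n_{y^*}\psi_++\frac{L}{32\,n_{y^*}}\ge\sqrt{\psi_+/8}.$$
In both cases $G_{y^*}\ge c(W/B)\sqrt{\psi_+}$.

Combine this with (19), (21) and (24). Since $(W/B)\sqrt{\psi_+/A}\ge1$, we obtain
$$\Xi\ge\frac WB\sqrt{\psi_+}\,\Big(c-\frac C{\sqrt A}\Big).$$
This is positive for large $A$.

The requirements on $L$, $A$, $\beta$ and $r$ can be met in that order, and none involves $S$, $q$ or $V$. ∎

### A.6. Proof of Proposition 4

(i) Let $x$ be an asymmetric regular equilibrium. Each pair $(x_i,V_i)$ solves (4), with $m,b,p,p'$ evaluated at total output. Given total output at each state, this is an affine system with the same coefficients for all firms. The average $(\bar x,\bar V)$ over firms therefore solves it, and so does
$$\big(x_i+\varepsilon(x_i-\bar x),\ V_i+\varepsilon(V_i-\bar V)\big).$$
These perturbations preserve total output. For small $|\varepsilon|$, the first-order conditions identify the global maximizers, as in the proof of Lemma 1. We thus obtain a segment of equilibria through $x$. Its direction is a nonzero null vector of $DF_S(x)$.

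(ii) Take $\bar\delta$ from Lemma 2, and fix $\delta>\bar\delta$ and $S$.

By (6), $J_s$ has the eigenvalue $(N-1)/\theta_s-N$, which is positive if $0<\theta_s<1/2$. By Proposition 1, every symmetric regular equilibrium with such a state is unstable on $S_{|S|}$.

All other symmetric regular equilibria belong to the compact set $\mathcal K$ of pairs $(q,V)$ satisfying the hypotheses of Lemma 2. For each point of $\mathcal K$, formulas (2) and (6) define a linear operator on each refinement, and this operator depends continuously on the point. The proofs of Propositions 1 and 2 concern only these operators, so they apply to every point of $\mathcal K$.

Fix such a point, and suppose $\Sigma\cap\mathbb H=\emptyset$. By (8) and the finiteness of $S$, there are $\mu>1$ and $z=\varepsilon+\mathrm i\omega\in\mathbb H$ such that
$$\sum_y|\phi_{s,y}(z)|\,f(V(sy))\ge\mu f(V(s))\qquad\text{for all }s.$$
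Iterate this inequality and use the common eigenvector in (7). This gives
$$\sum_{w\in Y^n}\|\mathbf T_w(z)\|\ge\mu^n\,\frac{\min f}{\max f},$$
so $\rho(z)>1$. Whether or not $\Sigma$ meets $\mathbb H$, Proposition 2 thus supplies a refinement with an eigenvalue in $\mathbb H$.

By continuity of eigenvalues, the same refinement works on a neighborhood of the point. Finitely many refinements therefore suffice for all of $\mathcal K$. List these, together with $S_{|S|}$, as $(\hat S^j,\pi_j)$ for $j=1,\dots,k$.

The set
$$\{(s^1,\dots,s^k):\pi_1(s^1)=\dots=\pi_k(s^k)\}$$
is nonempty and closed under coordinatewise updating. A minimal nonempty closed subset is a state space that refines every $\hat S^j$, compatibly with the maps to $S$. Eigenvalues persist under refinement, so this state space has the required property. ∎

## Appendix B. Examples

### B.1. A state space with no stable equilibrium

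Take two firms with zero cost and $K\in(1/3,1/2)$. The signal is the price $y\in\{0,1\}$, and
$$p(1|X)=m(X)=\tfrac34(1-X).$$

**Proposition 5.** *On every state space, the only equilibrium is $a_i\equiv1/3$, even when corner actions are allowed. It is stable with every finite window of past prices. It is robust if $\delta<\sqrt{7/8}$ and fragile if $\delta>\sqrt{7/8}$.*

*Proof. Symmetry.* In any equilibrium, put $e_i=\delta(V_i(s1)-V_i(s0))$. Then
$$Q_i=(a_i+e_i)m(X)+\delta V_i(s0).$$
Optimality says that $a_i$ is the projection of $1-X-e_i$ onto $[0,K]$. Thus $a_1-a_2=-\eta(e_1-e_2)$ for some $\eta\in[0,1]$. It follows that $(V_1-V_2)(s)$ is $\delta$ times a convex combination of $(V_1-V_2)(s0)$ and $(V_1-V_2)(s1)$. Hence $V_1=V_2=:V$, and both firms play the projection $a$ of $(1-e)/3$.

*Uniqueness.* The stage profit $u=\frac34a(1-2a)$ satisfies $|u-\frac1{12}|\le|e|/4\le(1-m)|e|$. Also
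$$V(s)=[u+me]+\delta V(s0)=[u-(1-m)e]+\delta V(s1).$$
If $e\ge0$, the second bracket is at most $1/12$. The first is at least $1/12$, since $a\le1/3$ and a firm could play $1/3$. If $e<0$, the second bracket is at least $1/12$. The first is at most $1/12$, since $a\ge1/3$.

Applying these bounds at the states where $V$ is largest and smallest gives $V\equiv1/(12r)$. So $e=0$ and $a=1/3$.

*Stability.* At this equilibrium $\theta=2$ and $\Sigma=\{-1/2,-3/2\}$, so Proposition 1 gives the claim about windows. The matrices $T_0,T_1$ are simultaneously diagonal, with entries $\delta(3+w)/4$ and $\delta(1-w)/4$. Here $w=1/(1+2z)$ in direction $(1,-1)$, and $w=-1/(3+2z)$ in direction $(1,1)$. Thus $\rho(z)/\delta$ is the larger of the two values of
$$\Phi(w)=\tfrac14\big(|3+w|+|1-w|\big).$$
As $z$ ranges over $\mathbb H$, the first $w$ fills the open disc with diameter $[0,1]$. The convex function $\Phi$ is largest on the boundary, where $|w|^2=\operatorname{Re}w=t$. There, by Cauchy–Schwarz,
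$$\Phi=\tfrac14\big(\sqrt{9+7t}+\sqrt{1-t}\big)\le\sqrt{8/7},$$
with equality at $t=5/7$.

The second $w$ has $\operatorname{Re}w\in[-1/3,0]$ and $|\operatorname{Im}w|\le1/6$. This gives $\Phi\le1+1/144<\sqrt{8/7}$. Proposition 2 completes the proof. □

For an explicit refinement, take the counter $\mathbb Z_{36}$ that adds $1$ after a low price and subtracts $6$ after a high price. Put $\zeta_0=e^{\mathrm i\pi/18}$ and $\zeta_1=e^{-\mathrm i\pi/3}$. Then $v(j)=\zeta_0^{\,j}(1,-1)$ solves (9) when
$$1+2z=\frac{\zeta_0-\zeta_1}{4/\delta-3\zeta_0-\zeta_1}.$$
At $\delta=0.95$ this gives $z\approx0.025+0.448\,\mathrm i$. The only equilibrium on this state space is therefore unstable.

### B.2. Collusion that is stable with every window, but fragile

Take $N=2$, $K=0.34$, $m(X)=1-X$ and $\delta>6/7$. The signal is an alarm that sounds with probability $\frac12e^{30(X-2/3)}$. Let $S=\{\mathsf C,\mathsf D\}$. An alarm in $\mathsf C$ leads to $\mathsf D$, and all other transitions lead to $\mathsf C$.

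Firms produce $1/3$ in $\mathsf D$ and $1/3-d/2$ in $\mathsf C$. With $\eta=\frac12e^{-30d}$,
$$V(\mathsf C)-V(\mathsf D)=\frac{d(1-3d)}{6(1+\delta\eta)}.$$
For $d\ne0$, the first-order condition in $\mathsf C$ reduces to $\delta\eta(7-30d)=3$. This has a solution $d\in(0,7/30)$. Both one-shot problems are then strictly concave, so the profile is a regular collusive equilibrium. It has $\theta_{\mathsf D}=2$ and $\theta:=\theta_{\mathsf C}=2+45d$, and hence $\Sigma\subset(-\infty,0)$.

By (9), any other eigenvalue solves $1+\delta\eta(1+30\kappa)=0$, that is, $\kappa=-(1-3d)/9$. Here $m=1/3+d$, with $\kappa=m/(1+\theta z)$ in direction $(1,-1)$ and $\kappa=-m/(\theta z+2\theta-1)$ in direction $(1,1)$. The two solutions are
$$\theta z=-1-\frac{9m}{1-3d}<0,\qquad\theta z=\frac{18d}{1-3d}-90d<0.$$
By Proposition 1, the equilibrium is stable on $S$ and on every $S_n$.

However, at $z=0$ the alarm entry of (7) is at least $\frac37\cdot11>1$ in both states. Thus $\rho(z)>1$ for small $z>0$, and the equilibrium is fragile for every $\delta>6/7$.
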